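# Joint confidence distributions and median bias correction in multiparameter exponential families

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a continuous exponential family, every linear function of the canonical parameter has an exact and optimal confidence distribution, whose median is an optimal median unbiased estimator. We determine when these are the projections of a single distribution, or of a single point, in the parameter space. In dimension two or more, and at any fixed sample size, a joint distribution exists only for the normal family with known covariance. Among smooth families, a joint median unbiased estimator, and with it a multivariate median function, exists for exactly three types. In these, one adjusted likelihood gives exactly tail-symmetric confidence curves for all linear parameters. For large samples we find the smallest attainable discrepancy, with its constant. It is of order $n^{-1/2}$, except in the normal family and two Brownian first passage families.

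## 1. Introduction

A statistical analysis usually reports on several parameters. It would be convenient to have one distribution on the parameter space from which confidence limits for all of them could be read. If $\hat\theta\sim \mathrm N_d(\theta,V)$ with $V$ known, then $\mathrm N_d(\hat\theta,V)$ does this for every linear parameter $a\cdot\theta$, and its centre gives a median unbiased estimator of each.

Now take two exponential samples of size $n$, both with total 1. The optimal confidence distribution for each rate is $\mathrm{Gamma}(n,1)$, while that for the sum of the rates is $\mathrm{Gamma}(2n-1,1)$. The means do not add, so no joint distribution has these three marginals.

The search for a joint distribution goes back to the multiparameter fiducial argument of Fisher (1935). It is well known that such a distribution cannot be calibrated for all nonlinear parameters, even in the normal model (Stein, 1959; Balch, Martin and Ferson, 2019). Singh, Xie and Strawderman (2007) define a multivariate confidence distribution by requiring calibration of the linear marginals only. See also Xie and Singh (2013) and Schweder and Hjort (2016, Chapter 9).

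Earlier work on existence has concentrated on particular constructions. Lindley (1958) showed that, in one-parameter exponential families, the fiducial distribution is a posterior only in the normal and gamma cases. Welch and Peers (1963), Peers (1965) and Datta (1996) give differential equations for priors with approximately calibrated marginals. Veronese and Melilli (2018) study stepwise constructions, which depend on an ordering of the parameters. We know of no previous characterization that leaves the form of the joint distribution free.

There is a parallel question for medians. De Blasi and Schweder (2016) evaluate the likelihood ratio at the median function $b(\theta)$ of the maximum likelihood estimator. In one-parameter exponential families this centres the confidence curve at the median unbiased estimator and makes it tail-symmetric to the third order. With several parameters, median bias is corrected one coordinate at a time (Kenne Pagui, Salvan and Sartori, 2017) or one focus parameter at a time (Benussi et al., 2026). Can a single correction serve all linear parameters? For one-dimensional characterizations involving medians and equal tails, see Letac, Mattner and Piccioni (2018) and Bar-Lev and Hoessly (2026).

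In this paper we answer both questions for continuous exponential families. Theorem 1 shows that the failure in the exponential example occurs in every non-normal family. Theorem 2 shows that the median problem has two further solutions, both associated with quadric surfaces. These are finite sample results. Theorem 3 measures how closely an arbitrary distribution or estimator can approach the optimal inferences in large samples.

Section 2 gives the definitions. Sections 3 and 4 treat joint confidence distributions and median functions, and Section 5 treats large samples. Section 6 contains final remarks and an example. Two proofs and three technical lemmas are in the Appendix.

## 2. Confidence distributions for linear parameters

Let $X\in\mathbb R^d$, $d\ge2$, be the canonical statistic of the whole sample, with density
$$f(x;\theta)=h(x)\exp\{\theta\cdot x-k(\theta)\},\qquad\theta\in\Theta, \tag{1}$$
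where $\Theta$ is the interior of the set on which $k$ is finite. We assume throughout that $\Theta$ is nonempty, that $h$ is positive and continuous on an open convex set $S$ and zero elsewhere, and that each $f(\cdot;\theta)$ is bounded. Since $\Theta$ is open, the densities then decay exponentially in $x$, locally uniformly in $\theta$. Two families are of the same *type* if they differ by an invertible affine transformation of $X$.

Inference on $a\cdot\theta$, $a\neq0$, is made conditionally on the line through $X$ with direction $a$. Put
$$Z_\pm(x,a,c)=\int_0^\infty h(x\pm sa)e^{\pm sc}\,ds,\qquad Z=Z_++Z_-,\qquad C_a(c;x)=\frac{Z_+(x,a,c)}{Z(x,a,c)}. \tag{2}$$
For $x\in S$ and $c\in a\cdot\Theta$ these functions are finite and continuous. The conditional tail probability $C_a(c;x)$ increases strictly in $c$, and decreases strictly as $x$ moves in the direction $a$. Moreover $C_a(a\cdot\theta;X)$ is uniform under $\theta$. It is the uniformly most powerful confidence distribution for $a\cdot\theta$ (Schweder and Hjort, 2016, Chapter 5), and its median is the optimal median unbiased estimator (Pfanzagl, 1979).

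**Definition 1.** A *joint confidence distribution* is a family $\mu_x$, $x\in S$, of probability measures on $\Theta$ whose marginals $H_a(c;x)=\mu_x\{\theta:a\cdot\theta\le c\}$ satisfy, for every $a\ne0$:

(i) $H_a(a\cdot\theta;X)$ is uniform on $(0,1)$ under every $\theta$;

(ii) $H_a(c;x)$ is continuous in $x$, and $H_a(c;x+sa)$ is non-increasing in $s$.

**Definition 2.** A *joint median unbiased estimator* is a continuous map $\tilde\theta:S\to\Theta$ such that, for every $a\neq0$, $a\cdot\tilde\theta(x+sa)$ is strictly increasing in $s$ and $\mathrm P(a\cdot\tilde\theta\le a\cdot\theta;\theta)=\frac12$ for all $\theta$. Its inverse $b$ is the *median function*.

The monotonicity conditions are the usual ones of the one-dimensional fiducial argument. Every posterior that is proper for all $x\in S$ satisfies (ii). In dimension one, $b(\theta)$ is the median of $X$, which is the median function of De Blasi and Schweder on the scale of the canonical statistic. The next lemma shows that the definitions ask precisely for the optimal inferences to fit together.

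**Lemma 1.** *Probability measures $\mu_x$ on $\Theta$ form a joint confidence distribution if and only if*
$$\mu_x\{\theta:a\cdot\theta\le c\}=C_a(c;x)\qquad(x\in S,\ a\ne0,\ c\in a\cdot\Theta). \tag{3}$$
*A map $\tilde\theta:S\to\Theta$ is a joint median unbiased estimator if and only if*
$$C_a(a\cdot\tilde\theta(x);x)=\tfrac12\qquad(x\in S,\ a\ne0). \tag{4}$$

*Proof.* Sufficiency follows from the properties of $C_a$. For necessity, fix $a$ and $c$. The projection of $X$ on $a^\perp$ is complete and sufficient in the submodel $a\cdot\theta=c$. Hence $H_a(c;X)$ is conditionally uniform on almost every line with direction $a$. Being non-increasing along the line, it equals the conditional tail probability, and continuity gives (3).

Likewise, the event $a\cdot\tilde\theta\le c$ has conditional probability $\frac12$ on almost every line, so $a\cdot\tilde\theta$ crosses the level $c$ at the conditional median. Continuity and strict monotonicity give (4). ∎

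## 3. Joint confidence distributions

**Theorem 1.** *The family (1) has a joint confidence distribution if and only if it is a normal family with known covariance matrix.*

The proof is in the Appendix, and we describe its idea here. As an integral over lines, $Z$ satisfies a second-order linear differential equation, a form of the equation of John (1938). We show that (3) forces $1/Z$ to be an integral over lines as well, this time in the parameter space and of a matrix-valued object. So $1/Z$ satisfies an iterated John equation, of the kind known from tensor tomography (Sharafutdinov, 1994).

The two equations restrict the complex zeros of $Z$ in the parameter variable and of $1/Z$ in the sample variable. By convexity, at least one of the two functions has moderate growth. In either case the growth bound and the restriction on the zeros force normality.

In particular, in no non-normal family (1) is there a prior whose posterior quantiles are exact confidence limits for all linear parameters. The proof also works plane by plane. A joint confidence distribution for the linear combinations of just two canonical parameters already forces the corresponding two statistics to be conditionally normal given the others.

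## 4. Median function

*4.1 Classification.* By (4), the point $b(\theta)$ must bisect the density $f(\cdot;\theta)$ along every line through it. We call the family *smooth* if $h\in C^\infty(\mathbb R^d)$ and every derivative of $h$, multiplied by $e^{\theta\cdot x}$, is bounded for each $\theta\in\Theta$. When needed we write $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$.

**Theorem 2.** *A smooth family (1) has a joint median unbiased estimator if and only if it is of the type generated by $h=\rho^{-1}e^{-F}$, where*

*(a) $F=|x|^2/2$ and $\rho=1$, on $\mathbb R^d$; or*

*(b) $F=(1+|y|^2)/(2t)$ and $\rho=t$, on $\{t>0\}$; or*

*(c) $F=\alpha(1+|x|^2)^{1/2}$ with $\alpha>0$, and $\rho=(1+|x|^2)^{1/2}$, on $\mathbb R^d$.*

*The estimator is $\tilde\theta=\nabla F$.*

In (b), $t$ is generalized inverse Gaussian and $y$ is conditionally normal with covariance $tI$. Family (c) consists of hyperboloid distributions (Jensen, 1981), with one canonical parameter held fixed.

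*Proof.* Consider one of the three families, a line $x+sa$, and $c\in a\cdot\Theta$. There is a monotone change of variable from $s$ to $\sigma\in\mathbb R$ such that
$$ds/\rho\ \propto\ d\sigma,\qquad F(x+sa)-sc=G(\sigma),\quad\text{with $G$ even and increasing in $|\sigma|$.} \tag{5}$$
Indeed, in (a), and in (b) when $t$ is constant on the line, $G$ is quadratic. On the other lines in (b), take $\sigma=\log t$. In (c), write $\rho^2=r^2+|a|^2(s-s_0)^2$ and take $r\sinh\sigma=|a|(s-s_0)$. In both cases $F-sc=A_1e^\sigma+A_2e^{-\sigma}+A_3$ with $A_1,A_2>0$, and a shift of $\sigma$ gives (5). The conditional median is therefore the minimizer of $F-sc$ on the line, where $a\cdot\nabla F=c$. Since $\nabla F(S)\subset\Theta$ in each case, (4) holds.

Conversely, assume (4) and put $U=Z_+-Z_-$. Integration by parts and differentiation under the integral give
$$a\cdot\nabla_xU+cU=-2h(x),\qquad\nabla_aU=\nabla_xU_c,\qquad U_c>0 .$$
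We have $U(x,a,a\cdot\tilde\theta(x))=0$, so $\tilde\theta$ is smooth by the implicit function theorem. Write $\partial_v$ for the derivative with respect to $x$ in the direction $v$, and let $q(x,a)=a\cdot\partial_a\tilde\theta(x)$. Differentiate the last identity, first with respect to $x$ in the direction $a$ and then with respect to $a$. At $c=a\cdot\tilde\theta(x)$ we obtain
$$qU_c=2h,\qquad\nabla_xU_c=-\tilde\theta\,U_c .$$
In particular $q$ is a positive definite quadratic form in $a$. Now differentiate $U_c=2h/q$ in a direction along which $a\cdot\tilde\theta$ is stationary. With $w=\nabla\log h+\tilde\theta$, this gives
$$\partial_v\log q(x,a)=w\cdot v\qquad\text{whenever } a\cdot\partial_v\tilde\theta=0. \tag{6}$$

Relation (6) is inherited by every plane. By Lemma 3 of the Appendix, $\tilde\theta$ has zero curl. Thus $\tilde\theta=\nabla F$ on $S$, with $F''$ positive definite.

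Consider the symmetric trilinear form $\Delta_{ijk}=F_{ijk}-F_{ij}w_k-F_{ik}w_j-F_{jk}w_i$. By (6), $\Delta(a,a,v)=0$ whenever $F''(a,v)=0$. Hence $\Delta(a,a,a)$ is constant on the connected ellipsoid $F''(a,a)=1$. Being odd, it vanishes, so
$$F_{ijk}=F_{ij}w_k+F_{ik}w_j+F_{jk}w_i. \tag{7}$$
Lemma 4 lists the solutions of (7) and gives $w=-\nabla\log\rho$. Therefore $h\propto\rho^{-1}e^{-F}$ on $S$.

Finally, $h$ tends to zero at every boundary point of $S$. This excludes case (d) of Lemma 4, where $S$ has a boundary and $\rho^{-1}e^{-F}$ is bounded away from zero on bounded sets. In cases (a)–(c) it forces $S$ to be the whole of the stated domain. ∎

*4.2 Tail symmetry.* In these three families a single adjustment of the likelihood gives equal tails at all levels. Let $F^*$ be the convex conjugate of $F$, and replace the log-likelihood by $\theta\cdot x-F^*(\theta)$, which is maximized at $\tilde\theta$. By convex duality, its profile log-likelihood ratio for $a\cdot\theta=c$ is
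$$2\Big[F(x)-\min_s\{F(x+sa)-sc\}\Big].$$
In the notation of (5) this equals $2\{G(\sigma)-G(0)\}$, and $\sigma$ has a symmetric conditional distribution. The confidence curve obtained by the conditional probability transform is therefore exactly $|1-2C_a(c;x)|$, for every $a$.

## 5. Large samples

Take $n$ independent observations from (1), and keep the maximum likelihood estimate $\hat\theta\in\Theta$ fixed. Let $C_{n,a}$ be the confidence distribution (2) for this sample, extended by 0 and 1 outside $a\cdot\Theta$. Let $\sigma_{n,a}=\{a^{\mathsf T}k''(\hat\theta)^{-1}a/n\}^{1/2}$ be the standard error. Define
$$D_n=\inf_\mu\sup_{a\neq0}\frac1{\sigma_{n,a}}\int\big|\mu\{a\cdot\theta\le c\}-C_{n,a}(c)\big|\,dc,\qquad
D_n'=\inf_{\theta\in\Theta}\sup_{a\neq0}\frac{|a\cdot\theta-C_{n,a}^{-1}(\frac12)|}{\sigma_{n,a}} .$$
The first infimum is over all probability measures on $\Theta$. It thus covers fiducial and bootstrap distributions, and posteriors from data-dependent priors. The integral is the absolute error in the confidence limits, averaged over the level.

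Both quantities are governed by the part of the skewness that no shift can absorb,
$$\tau(\theta)=\min_{v\in\mathbb R^d}\ \max_{u:\,k''(\theta)(u,u)=1}\big|k'''(\theta)(u,u,u)-v\cdot u\big| .$$
Let $T_\alpha$ be the time at which a Brownian motion with unit drift first reaches $\alpha>0$. Let $W_j$ be an independent standard Brownian motion in $\mathbb R^j$.

**Theorem 3.** *As $n\to\infty$,*
$$D_n=\frac{\tau(\hat\theta)}{2\sqrt n}+O\Big(\frac{\log^7n}{n}\Big),\qquad
D_n'=\frac{\tau(\hat\theta)}{3\sqrt n}+O\Big(\frac{\log^7n}{n}\Big).$$
*The function $\tau$ vanishes on a nonempty open set if and only if the family is of the type generated by a normal vector, by $(T_\alpha,W_{d-1}(T_\alpha))$, or by the normal inverse Gaussian vector $W_d(T_\alpha)$. It then vanishes everywhere.*

The proof, given in the Appendix, combines a standard conditional expansion with Lemma 4. Up to affine changes, the three cumulant functions are the convex conjugates of the three functions $F$ in Theorem 2.

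## 6. Discussion

Outside the families listed, optimal confidence distributions and median corrections have to be computed separately for each focus parameter. This is so even for linear functions of the canonical parameter, and already at the second order. A correction that removes the leading median bias of every coordinate will generally leave a bias of order $n^{-1/2}$ in some linear combination.

Our results concern canonical parameters in continuous exponential families. Theorems 1 and 2 do not cover randomized or non-monotone procedures, which give up optimality. It would be of interest to know how much efficiency must be lost to obtain exact joint calibration. We also leave open whether smoothness can be dropped from Theorem 2.

*Example.* Suppose that $X$ has two independent components, with standardized skewnesses $\gamma_1$ and $\gamma_2$. On the unit circle the cubic form is $\gamma_1\cos^3\omega+\gamma_2\sin^3\omega$. Up to a linear form this is $(\gamma_1\cos3\omega-\gamma_2\sin3\omega)/4$. Averaging over rotations by $2\pi/3$ shows that no further linear term reduces its maximum, so $\tau=(\gamma_1^2+\gamma_2^2)^{1/2}/4$.

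For the two exponential samples of the Introduction, $\tau=2^{-1/2}$. Whatever joint distribution is reported, its limits for some linear combination of the rates differ from the optimal ones, on average over levels, by at least $\{1+o(1)\}(8n)^{-1/2}$ standard errors.

## Appendix

The letter $A$ denotes constants that may change from line to line. We use the following classical facts.

**(F1)** Let $g$ be holomorphic in a rectangle or ellipse, with $|g|\le M$ there and $|g|\le\epsilon\le M$ on a compact real segment inside it. Then $|g|\le\epsilon^{\omega}M^{1-\omega}$, where $\omega>0$ is the harmonic measure of the segment. This is the two-constants theorem (Ransford, 1995, Section 4.3). Consequently, if holomorphic functions $g_s$ on a strip are $O(1+|s|)$ locally uniformly, and decrease faster than every power of $|s|$ on a real segment, then they do so locally uniformly on the strip.

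**(F2)** If $g$ is entire and the mean of $(\operatorname{Re}g)^+$ over the circle of radius $r$ is $o(r^j)$ along a sequence $r\to\infty$, then $g$ is a polynomial of degree less than $j$. This follows by writing the Taylor coefficients as Fourier coefficients of $\operatorname{Re}g$.

**(F3)** If $V_1,V_2$ are independent, and so are $p_1V_1+p_2V_2$ and $q_1V_1+q_2V_2$ with all four coefficients nonzero, then $V_1$ and $V_2$ are normal. This is the Darmois–Skitovich theorem (Kagan, Linnik and Rao, 1973, Section 3.1).

**Proof of Theorem 1.** For a normal family with covariance $\Sigma$, take $\mu_x=\mathrm N(\hat\theta,\Sigma^{-1})$.

For the converse we use only (3), the assumptions on $h$ and $S$, and the fact that $\Theta$ is an open convex set on which $he^{\theta\cdot x}$ is bounded. These properties persist when $h$ is restricted to a plane meeting $S$, with $\Theta$ and $\mu_x$ replaced by their projections. If every such restriction is normal, so is $h$. We may therefore assume $d=2$ and, after tilting, $0\in\Theta$.

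Since $\mu_x(\Theta)=1$, $C_a$ tends to 0 and 1 at the ends of $a\cdot\Theta$. By (2) and monotone convergence, $Z(x,a,c)=\infty$ for real $c\notin a\cdot\Theta$.

*Step 1: tails of $\mu_x$.* For every real $c$, with the convention $\infty\cdot0=0$,
$$Z_+(x,a,c)\,\mu_x\{a\cdot\theta>c\}\le Z(x,a,0). \tag{8}$$
For $c\le0$ this holds because $Z_+$ increases in $c$. For $c>0$ the left side is either zero or $Z_+Z_-/Z\le Z_-$, and $Z_-$ decreases in $c$.

If $|a|=1$, $t\ge0$ and $x+ta\in S$, then $Z_+\ge\eta e^{(t+\eta)c}$ for $c\ge0$. Here $\eta>0$ is uniform when $x$ and $x+ta$ range over a compact subset of $S$. By (8),
$$M(x,z)=\int e^{(z-x)\cdot\theta}\mu_x(d\theta)$$
is finite and continuous on $S\times S$. Fix a closed disc $B\subset S$ and put $\nu(d\theta)=\int_Be^{-x\cdot\theta}\mu_x(d\theta)\,dx$. This measure has a finite Laplace transform on $S$.

Let $N_\theta$ be the open unit disc centred at $\theta$. Apply (8) with $|a|=1$ and $c=a\cdot\theta-1$, and integrate over $a$. In polar coordinates around $x$ this gives
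$$\mu_x(N_\theta)\int h(z)|z-x|^{-1}e^{\theta\cdot(z-x)-|z-x|}\,dz\le A,\qquad x\in B.$$
Since $r^{-1}\ge e^{-r}$, it follows that
$$\nu(N_\theta)\le Ae^{-\kappa(\theta)},\qquad\kappa(\theta)=\log\int h(z)e^{\theta\cdot z-2|z|}\,dz. \tag{9}$$
The function $\kappa$ is convex, possibly infinite, finite at 0, and bounded below by $-A(1+|\theta|)$.

*Step 2: a representation of $1/Z$.* For $z\in S$ put $K(z,a)=\int_{a\cdot\Theta}dc/Z(z,a,c)$. This is finite and continuous in $z$, because $Z\ge\eta e^{\eta|c|}$ locally. From (2),
$$a\cdot\nabla_xC_a(c;x)=-\frac{h(x)}{Z(x,a,c)},\qquad Z(x+ta,a,c)=e^{-tc}Z(x,a,c). \tag{10}$$
Let $\bar\theta(x)$ be the mean of $\mu_x$. Integrating (10) over $c$ gives $hK=\sum a_ia_j\partial_i\bar\theta_j$ in the sense of distributions. Thus $K(z,a)=a^{\mathsf T}Q(z)a$ for a continuous symmetric matrix $Q$. Integrating (10) against $e^c$, with $a=z-x$, gives the distributional identity
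$$(z-x)\cdot(\nabla_x+\nabla_z)M(x,z)=h(x)\,(z-x)^{\mathsf T}Q(z)(z-x).$$

Multiply this by $\zeta(x)$, a smooth function supported in $B$, and integrate over $x$. The moments of $\zeta h$ up to order two can be prescribed freely. We can therefore choose $\zeta$ so that the right side becomes a given entry $Q_{ij}(z)$, for all $z$. Integration by parts on the left yields $Q_{ij}(z)=\langle\Pi_{ij},e^{z\cdot\theta}\rangle$, where
$$\langle\Pi_{ij},g\rangle=\iint\big\{2\zeta g+(\zeta\theta-\nabla\zeta)\cdot(\nabla g-xg)\big\}e^{-x\cdot\theta}\mu_x(d\theta)\,dx$$
for functions $g$ of $\theta$. In particular,
$$|\langle\Pi_{ij},g\rangle|\le A\int(1+|\theta|)(|g|+|\nabla g|)\,d\nu. \tag{11}$$

From now on take $a=(1,m)$, and write
$$Z(m,y,c)=\int h(t,y+mt)e^{ct}\,dt,\qquad Y=1/Z,$$
for $c\in I_m=a\cdot\Theta$ and $y\in J_m=\{x_2-mx_1:x\in S\}$. Whenever $z=(t,y+mt)\in S$,
$$\int_{I_m}e^{ct}Y\,dc=K(z,a)=\langle a^{\mathsf T}\Pi a,\ e^{t(\theta_1+m\theta_2)+y\theta_2}\rangle .$$
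By uniqueness of Laplace transforms, for every $\chi\in C_c^\infty(I_m)$,
$$\int\chi(c)Y(m,y,c)\,dc=\langle a^{\mathsf T}\Pi a,\ \chi(\theta_1+m\theta_2)e^{y\theta_2}\rangle. \tag{12}$$

*Step 3: differential equations and smoothness.* In the sense of distributions,
$$(\partial_m-\partial_c\partial_y)Z=0,\qquad(\partial_m+\partial_c\partial_y)^3Y=0. \tag{13}$$
The first equation is immediate. For the second, replace $a^{\mathsf T}\Pi a$ in (12) by a single entry $\Pi_{ij}$. The resulting distribution is annihilated by $\partial_m+\partial_c\partial_y$, and $Y$ is a combination of these distributions with coefficients $1$, $2m$ and $m^2$.

The function $Z$ is continuous, and holomorphic in $c$, for $\operatorname{Re}c\in I_m$. Put $\hat Y(m,y,s)=\int\chi(c)e^{isc}Y\,dc$. For real $y$ it decreases faster than every power of $|s|$. By (11) and (12), it extends holomorphically to $\operatorname{Re}y\in J_m$, with bound $O(1+|s|)$. Indeed, on the support of $\chi(\theta_1+m\theta_2)$ we have $|e^{y\theta_2}|\le Ae^{z\cdot\theta}$ for any $z=(t,\operatorname{Re}y+mt)\in S$. Both bounds are locally uniform in $(m,y)$.

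By (F1) and Fourier inversion, $Y$ extends holomorphically to $\operatorname{Re}y\in J_m$, and all its derivatives in $(y,c)$ are jointly continuous. The first equation in (13) then shows that $Z$ and $Y$ are $C^\infty$ in all three real variables.

Apply (F1) twice more, to localized Fourier transforms of $Z$ in $(m,y)$ and of $Y$ in $(m,c)$. It follows that $Z$ is also $C^\infty$ for complex $c$, and that $Y$ is also $C^\infty$ for complex $y$. Away from poles, equations (13) extend to these complex arguments by analytic continuation.

*Step 4: zeros.* Lemma 2, applied to each equation in (13), shows two things. The zeros of $Y(m,\cdot,c)$, with their multiplicities, do not depend on $c\in I_m$. The zeros of $Z(m,y,\cdot)$ do not depend on $y\in J_m$.

In fact $Z$ has no zeros. Suppose that $c_0$ is a zero for the slope $m_0$. By Hurwitz's theorem, each $m$ near $m_0$ has a zero $c(m)$, with $c(m)\to c_0$. The Laplace transform
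$$L(\theta)=\int h(x)e^{\theta\cdot x}dx=\int_{J_m}Z(m,y,\theta_1+m\theta_2)e^{y\theta_2}\,dy \tag{14}$$
is holomorphic on $\Theta+i\mathbb R^2$. It vanishes there on the complex lines $\theta_1+m\theta_2=c(m)$, which are distinct and accumulate inside this domain. This is impossible, because the zero set of a nonzero holomorphic function has locally finitely many irreducible components.

*Step 5: growth.* Let $u$ be a unit vector orthogonal to $(1,m)$. Call $m$ *slow* if
$$\min\{\kappa(Ru),\kappa(-Ru)\}\le R^{5/2}\quad\text{for all large }R.$$

*Case 1: at least two values of $m$ are slow.* There are linearly independent $u_1,u_2$ and a sequence $R\to\infty$ such that $\kappa\le R^{5/2}$ on the triangle with vertices $0$, $Ru_1$ and $Ru_2$. Since $e^{2|z|}\le\sum e^{\pm2z_1\pm2z_2}$, we have $L(\theta)\le4\exp(R^{5/2})$ at points of the triangle at distance at least 3 from its boundary.

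For $m$ in an open interval, $a\cdot u_1$ and $a\cdot u_2$ have opposite signs. Fix such an $m$. For some $\eta>0$, the points just described include points with $a\cdot\theta=\pm\eta R$. Identity (14) holds for all real $\theta$ by Tonelli's theorem. With Fatou's lemma it shows that, for almost every $y\in J_m$,
$$Z(m,y,\eta R)+Z(m,y,-\eta R)\le\exp(2R^{5/2})$$
along a subsequence.

Hence $I_m=\mathbb R$, and $Z(m,y,\cdot)$ is an entire function without zeros, bounded by $\exp(2R^{5/2})$ on $|c|\le\eta R$. By (F2), $\log Z$ is quadratic in $c$. So $h$ is proportional to a normal density on almost every line of slope $m$ that meets $S$. The convex set $S$ contains nonparallel lines, and is therefore $\mathbb R^2$. Also $\partial_a^3\log h=0$, as a distribution, for an open set of $a$. Thus $\log h$ is quadratic.

*Case 2: at most one value of $m$ is slow.* Fix an $m$ that is not slow. Then $J_m=\mathbb R$, since otherwise $\kappa$ would grow at most linearly along $u$ or $-u$. Along a sequence $R\to\infty$, convexity gives $\kappa(ju)\ge R^{3/2}|j|/2$ for $|j|\ge R$.

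Take $\chi$ supported in $I_m\cap[-\frac12,\frac12]$ and equal to 1 near 0. The discs $N_{ju}$, $j\in\mathbb Z$, cover the strip $|a\cdot\theta|\le\frac12$. For complex $y$ with $|y|\le R^{3/2}/4$, and large $R$ in the sequence, (9), (11) and (12) give
$$|\hat Y|\le A(1+|s|)(1+|y|)\sum_j(1+|j|)e^{|y|(|j|+1)-\kappa(ju)}\le(1+|s|)\exp(R^{5/2}).$$
For $y\in[-1,1]$ we also have $|\hat Y|\le A(1+|s|)^{-30}$.

Apply (F1) in the ellipse with foci $\pm1$ whose semi-axes sum to $r=R^{3/2}/4$. There $\omega(y)=1-\log|y+\sqrt{y^2-1}|/\log r$, which exceeds $1/10$ on $|y|\le R^{4/3}$ for large $R$. Fourier inversion gives, for $c$ near 0,
$$\log|Y(m,y,c)|\le R^{5/2}+A=o\big((R^{4/3})^2\big),\qquad|y|\le R^{4/3}.$$

By Step 4, $Y(m,y,0)/Y(m,y,c)=e^{g(y)}$ with $g$ entire. Jensen's formula, applied to the denominator, bounds the mean of $(\operatorname{Re}g)^+$ on $|y|=R^{4/3}$ by $2R^{5/2}+A$. By (F2), $g$ is affine, and so
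$$Z(m,y,c)/Z(m,y,0)=\exp\{\alpha(c)+\beta(c)y\},\qquad y\in\mathbb R.$$
Under $\theta=0$, the left side is the moment generating function of $X_1$ given $V_1=X_2-mX_1=y$. Its logarithm is convex in $c$ for every real $y$, so $\beta(c)=\beta_1c$. Hence $V_2=X_1-\beta_1V_1$ is independent of $V_1$.

Choose another slope $m'$ that is not slow and for which $X_2-m'X_1=p_1V_1+p_2V_2$ with $p_1p_2\neq0$. By the same argument, this variable is independent of a nonzero linear form $q_1V_1+q_2V_2$. Zero covariance forces $q_1q_2\ne0$, and $X$ is normal by (F3). ∎

**Proof of Theorem 3.** Choose coordinates so that $\hat\theta=0$, $k(0)=0$, $k'(0)=0$ and $k''(0)=I$. Put
$$T(y)=k'''(0)(y,y,y),\qquad\beta_j=\sum_ik_{iij}(0),\qquad H(y)=T(y)-3\beta\cdot y.$$
Let $\varphi$ denote the standard normal density, and let $f_n$ be the density of $\sqrt n\bar X$ under $\theta=0$. For bounded densities, the saddlepoint approximation has relative error $O(n^{-1})$, uniformly on compact parameter sets (Jensen, 1995, Chapter 2). Expanding it gives
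$$f_n(y)=\varphi(y)\Big\{1+\frac{H(y)}{6\sqrt n}+O\Big(\frac{\log^6n}{n}\Big)\Big\},\qquad|y|\le5\log n.$$
Tilting and the local limit theorem also give $f_n(y)\le A\exp(-2|y|\log n+4\log^2n)$ for all $y$.

Let $|a|=1$. Then $C_{n,a}(z/\sqrt n)$ is the mass of $s>0$ under the density proportional to $e^{zs}f_n(sa)$. For $N$ standard normal, the covariances of $1\{N>-z\}$ with $N$, $N^2$ and $N^3$ are $\varphi(z)$, $-z\varphi(z)$ and $(z^2+2)\varphi(z)$. Hence, uniformly in $a$ and $|z|\le\log n$,
$$C_{n,a}(z/\sqrt n)=\Phi(z)+\frac{\varphi(z)}{\sqrt n}\Big\{\frac{z^2+2}{6}T(a)-\frac{\beta\cdot a}{2}\Big\}+O\Big(\frac{\log^6n}{n}\Big). \tag{15}$$
Bounding the normalizing integral below by its part over $1\le|s|\le2$ shows that both tails of $C_{n,a}(z/\sqrt n)$ are at most $Ae^{-|z|}$. So the remainder in (15) has $L^1(\mathbb R)$ norm $O(\epsilon_n)$, where $\epsilon_n=n^{-1}\log^7n$.

Up to $O(\epsilon_n)$, the median and the mean of (15) are respectively
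$$-n^{-1/2}\{T(a)/3-\beta\cdot a/2\}\qquad\text{and}\qquad-n^{-1/2}\{T(a)-\beta\cdot a\}/2.$$
The first expression gives the formula for $D_n'$. The marginal means of any $\mu$ at finite distance are linear in $a$, and the $L^1$ distance between two distribution functions is at least the distance between their means. The second expression therefore gives the lower bound for $D_n$.

For the upper bound, let $v$ attain the minimum defining $\tau$. Give $y=\sqrt n\,\theta$ the density proportional to
$$\varphi(y)\big[1-n^{-1/2}\{H(y)/6+(v-\beta)\cdot y/2\}\big],\qquad|y|\le\log n,$$
which is positive for large $n$. Under $\varphi$, the conditional mean of $H(y)$ given $a\cdot y=z$ is $T(a)(z^3-3z)$. The marginal distribution function therefore differs from (15) by $n^{-1/2}\varphi(z)\{T(a)-v\cdot a\}/2$, up to $O(\epsilon_n)$ in $L^1$. This proves the formula for $D_n$.

By polarization, $\tau=0$ on a ball if and only if $k$ satisfies (7) there, so Lemma 4 applies to $k$. Consider its cases (b) and (c), and case (d) with $p(t)=t^2+\epsilon$. Along $t+is$, with $t\neq0$, the formula for $k$ continues analytically with bounded real part. This contradicts the Riemann–Lebesgue lemma.

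There remain case (a), and case (d) with $p(t)=t$ or $p(t)=1-t^2$. Since $\log\mathrm E\,e^{sT_\alpha}=\alpha\{1-(1-2s)^{1/2}\}$, these are, up to affine changes, the cumulant functions of the three stated families. They satisfy (7) throughout their domains. ∎

**Lemma 2.** *Let $g(m,p,z)$ be smooth for real $(m,p)$ and complex $z$, holomorphic in $z$, and not identically zero in $z$ for any $(m,p)$. Suppose that $(\partial_m\pm\partial_p\partial_z)^N(1/g)=0$ wherever $g\ne0$, for some $N\ge1$. Then the zeros of $g(m,p,\cdot)$ and their multiplicities are locally independent of $p$.*

*Proof.* Take a disc on whose boundary $g\ne0$, for all $(m,p)$ in a small rectangle. The number of distinct zeros in the disc is bounded and lower semicontinuous, so it is locally constant on a dense open set of $(m,p)$. On that set each zero $z_0(m,p)$ has locally constant multiplicity $j$. It is smooth, being a simple zero of $\partial_z^{j-1}g$.

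Write $1/g=(z-z_0)^{-j}G$ with $G\ne0$. In the differential equation, the coefficient of $(z-z_0)^{-j-2N}$ is a nonzero multiple of $G(\partial_pz_0)^N$. Hence $\partial_pz_0=0$, and $g_p/g$ is holomorphic in the disc. By continuity of its boundary values and Cauchy's formula, the same holds for all $(m,p)$ in the rectangle. Integrating in $p$ proves the claim. ∎

**Lemma 3.** *Let $\vartheta$ and $w$ be smooth vector fields on an open subset of $\mathbb R^2$, with $w-\vartheta$ a gradient. Suppose that $q(x,a)=a\cdot\partial_a\vartheta$ is positive definite, and that $\partial_v\log q(x,a)=w\cdot v$ whenever $a\cdot\partial_v\vartheta=0$. Then $\vartheta$ has zero curl.*

*Proof.* Write $q(x,(1,m))=r(m-u)(m-\bar u)$, with $r(x)>0$ and $\operatorname{Im}u(x)>0$. Where $u$ is locally constant, the hypothesis gives $w=\nabla\log r$ and the claim follows. By continuity it remains to work near a point with $du\ne0$.

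The direction $v$ in the hypothesis can be taken to depend linearly and invertibly on $a$. So $\partial_vq=q\,w\cdot v$ is a polynomial identity in $a$, and holds for complex $a$. For $a=(1,u)$ the direction $v$ is parallel to $a$, and we get $(\partial_1+u\partial_2)u=0$. The operator $\partial_1+u\partial_2$ then also annihilates
$$\gamma=\vartheta_1+u\vartheta_2\qquad\text{and}\qquad\xi=x_2-ux_1 .$$
Thus $u$ is a local complex coordinate, and $\gamma$ and $\xi$ are holomorphic functions of it.

Put $\delta=u-\bar u$ and $T=\vartheta_2=(\gamma-\bar\gamma)/\delta$. Then $\delta T_{u\bar u}=T_u-T_{\bar u}$, and
$$d(\vartheta_1+m\vartheta_2)=(m-\bar u)T_u\,du+(m-u)T_{\bar u}\,d\bar u .$$
Here $T_u\ne0$, because the Jacobian of $\vartheta$ is invertible. This differential vanishes on the vector $(du,d\bar u)=((u-m)T_{\bar u},(m-\bar u)T_u)$. By hypothesis, the form $w\cdot dx-d\log r$ takes the value $T_{\bar u}-T_u$ on that vector, for every $m$. Hence
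$$w\cdot dx-d\log r=-(\log T_{\bar u})_u\,du-(\log T_u)_{\bar u}\,d\bar u. \tag{16}$$

Let $P=\delta^2T_u=\bar\gamma-\gamma+\delta\gamma'$ and $\bar P=\delta^2T_{\bar u}$, so that $P+\bar P=\delta(\gamma'-\bar\gamma')$. Direct differentiation gives $(\log P)_{u\bar u}=\gamma''\bar P/P^2$. Write $d(\vartheta\cdot dx)=\Omega\,du\wedge d\bar u$. The exterior derivative of (16) gives
$$\Omega=\bar\gamma''P/\bar P^2-\gamma''\bar P/P^2. \tag{17}$$
We must show that $\Omega=0$. This is clear if $\gamma''\equiv0$, so assume otherwise.

By its definition, $\Omega$ is a polynomial in $u,\gamma,\gamma',\xi,\xi'$, their conjugates, and $1/\delta$. Identity (17) persists when $u$ and $\bar u$ are treated as independent variables. Let $V\subset\mathbb C^6$ be the Zariski closure of the analytic arc
$$\bar u\mapsto(\bar u,\bar\gamma,\bar\gamma',\bar\gamma'',\bar\xi,\bar\xi').$$
It is irreducible, and we call its first three coordinates $(s,t,p)$. For each fixed $u$, identity (17) holds on $V$ once denominators are cleared. So on $V$, $P=0$ implies $\delta\gamma''(u)\bar P=0$.

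Now $P=0$ says that $(s,t)$ lies on the tangent $\ell_u$ to the graph of $\gamma$ at $u$. Using the formula for $P+\bar P$, we obtain, on $V$ and when $\gamma''(u)\neq0$,
$$(s,t)\in\ell_u,\ s\ne u\quad\Longrightarrow\quad p=\gamma'(u). \tag{18}$$
Let $\Gamma$ and $W$ be the Zariski closures of the projections of $V$ on $(s,t)$ and on $(s,t,p)$. By Chevalley's theorem, each projection contains a Zariski open dense subset of its closure.

Suppose first that $\Gamma=\mathbb C^2$. The lines $\ell_u$ foliate some open set, and by (18), over a generic point of that set $p$ is the slope of the foliation. Thus $W$ is an irreducible surface $G(s,t,p)=0$, on which $G_p$ does not vanish identically. Differentiating along the lines gives $G_s+pG_t=0$ on an open piece of $W$, and hence on all of $W$. Differentiating $G(\bar u,\bar\gamma,\bar\gamma')=0$ then gives $G_p\bar\gamma''=0$. The arc is Zariski dense in $W$, so $\bar\gamma''\equiv0$, a contradiction.

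Therefore $\Gamma$ is an irreducible curve of degree at least two. Apart from finitely many exceptions, its points lift to $V$, with $p$ equal to the slope of $\Gamma$. For all but countably many $u$, the line $\ell_u$ avoids these exceptions and the points of $\Gamma$ at infinity. By (18), it then meets $\Gamma$ only at $(u,\gamma(u))$ or tangentially. The graph of $\gamma$ thus shares uncountably many points or tangents with $\Gamma$, and so lies in $\Gamma$. A generic tangent of a complex plane curve touches it at just one point, with multiplicity two. By Bézout's theorem, $\Gamma$ is a conic $G(s,t)=0$.

Along a conic, $G_t^3\,d^2t/ds^2$ is constant. Also $P\,G_t(u,\gamma)=\bar P\,G_t(\bar u,\bar\gamma)$, by symmetry of the polar form of $G$. Hence $\gamma''/P^3=\bar\gamma''/\bar P^3$, and $\Omega=0$ by (17). ∎

The last lemma is the version for graphs of the Maschke–Pick–Berwald characterization of quadrics (Nomizu and Sasaki, 1994). We include a proof to obtain the normal forms.

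**Lemma 4.** *Let $F$ be smooth on a connected open subset of $\mathbb R^d$, $d\ge2$, with $F''$ positive definite. Then $F$ satisfies (7) for some $w$ if and only if, after an affine change of variables and addition of an affine function, it is one of (a)–(c) in Theorem 2, or*

*(d) $F=-\alpha\rho$ and $\rho=\{p(t)-|y|^2\}^{1/2}$, where $\alpha>0$ and $p(t)$ is $1-t^2$, $t$, or $t^2+\epsilon$ for some real $\epsilon$.*

*In all cases $w=-\nabla\log\rho$.*

*Proof.* Taking the trace of (7) gives $w=-\nabla\log\rho$ with $\rho=(\det F'')^{-1/(d+2)}$. Differentiating (7) and using the symmetry of fourth derivatives gives
$$F_{ik}\rho_{jl}+F_{jk}\rho_{il}=F_{il}\rho_{jk}+F_{jl}\rho_{ik}.$$
Contraction in $(i,k)$ with the inverse of $F''$ shows that $\rho''=\lambda F''$ for a scalar function $\lambda$. Symmetry of third derivatives gives $\lambda_kF_{ij}=\lambda_iF_{jk}$, so $\lambda$ is constant. Thus $\rho=\lambda F+l$ with $l$ affine. Given this, (7) says exactly that $\lambda F^2/2+lF$ has vanishing third derivatives. This also proves the converse.

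Suppose that $\lambda=0$. If $l$ is constant we obtain (a). Otherwise take $t=l$ as a coordinate. Completing the square gives $F=(\epsilon+|y|^2)/(2t)$ up to an affine function. Positive definiteness forces $\epsilon>0$, and rescaling gives (b).

If $\lambda\ne0$, then $\rho^2$ is a quadratic polynomial and $F=\rho/\lambda$ up to an affine function. The Hessian of $\rho^2/2$ is $\lambda\rho F''+\nabla\rho\nabla\rho^{\mathsf T}$. For $\lambda>0$ it is positive definite, so $\rho^2=\epsilon+|x|^2$ in suitable coordinates. Again $\epsilon>0$, which gives (c). For $\lambda<0$ it has at least $d-1$ negative eigenvalues, so $\rho^2=p(t)-|y|^2$ with $p$ of degree at most two. A constant $p$ would make $F''$ singular, and we obtain (d). ∎
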